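# Precision and complexity of rank one tensor completion over complex numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how accurately the observed entries of a complex rank one tensor must be known for it to be completed efficiently. Over real numbers it is enough that the noise preserves signs. Over complex numbers, with $N$ unknowns and relative noise $2^{-\beta}\le N^{-1-\varepsilon}$, we solve the logarithmic least squares problem in time $2^{O(N/\beta)}$, up to a polynomial factor. Under the randomized exponential time hypothesis this exponent is optimal, even when the observations determine the tensor stably. Thus polynomial time is attained at order $N/\log N$ correct bits per entry, and not before. Finally we show that, under the same hypothesis, noise $N^{-1+\varepsilon}$ already requires time $2^{\Omega(N)}$.

## 1 Introduction

Completion of a rank one tensor from exact nonzero observations is a problem of linear algebra over the integers [11]. Singh, Shapiro and Zhang [19] treated the real case by Gaussian elimination and showed that uniqueness over real and complex numbers are different properties. For noisy positive observations they proposed least squares fitting of logarithms. Later algorithms for noisy real tensors are stable under structural conditions on the observations (e.g., [5, 16, 20]).

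With unrestricted noise, rank one approximation is NP-hard [8, 9]. For random observations of tensors of growing order, including complex rank one tensors, lower bounds from cryptographic assumptions are given in [3]. It is also known in interferometry that fitting wrapped phases is a closest lattice vector problem (cf. [12, 13]). As far as we know, the dependence of the complexity of rank one completion on the noise level has not been determined.

In this paper we study that dependence for the complex version of the least squares problem of [19]. Let $N$ be the number of unknowns and $\delta=2^{-\beta}$ the relative noise.

- For $\delta\le N^{-1-\varepsilon}$ the problem can be solved in time $2^{O(N/\beta)}$, up to a polynomial factor, on every pattern with locally unique completions (Proposition 3.1).
- Time $2^{\Omega(N/\beta)}$ is necessary when $\beta=o(N/\log N)$, even on well conditioned patterns with globally unique completions (Proposition 4.1).
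- For $\delta=N^{-1+\varepsilon}$ time $2^{\Omega(N)}$ is necessary, so the exponent $-1$ in the first statement is sharp (Proposition 5.1).

The lower bounds assume the randomized exponential time hypothesis. The algorithm uses the reverse Minkowski theorem of Regev and Stephens-Davidowitz [18] and a descent procedure of Dadush [6]. What makes them effective here is that the relevant lattice, whose rank can be of order $N^3$, can be processed in pieces of rank $O(N/\beta)$.

## 2 Noisy tensor completion

Let $\Omega\subset[n_1]\times[n_2]\times[n_3]$, and let $Q_e\ne0$, $e\in\Omega$, be the observed values. Put $m=|\Omega|$ and $N=n_1+n_2+n_3-2$, so that $m\le N^3$. By a rank one tensor we mean $X=a\circ b\circ c$ with nonzero complex entries, normalized by $a_1=b_1=1$.

Let $A$ be the $m\times N$ matrix of the linear forms
$$x_i+y_j+z_k,\quad (i,j,k)\in\Omega,\qquad x_1=y_1=0.$$
Throughout we assume the condition for local uniqueness given in [19].

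**(A)** The matrix $A$ has rank $N$.

We measure relative error by $d(z,z')=|\mathrm{Log}(z/z')|/2\pi$, with the principal branch of the logarithm. A rank one tensor $X$ is called a *$\delta$-fit* if
$$d(Q_e,X_e)\le\delta,\quad e\in\Omega. \tag{2.1}$$
The least squares problem is
$$\min_X\ \sum_{e\in\Omega}d(Q_e,X_e)^2, \tag{2.2}$$
where $X$ ranges over rank one tensors. If a $\delta$-fit exists, the optimal value is at most $m\delta^2$.

The input is given as $Q_e=\exp(2\pi(q_e+\mathfrak i\theta_e))$ with rational $q_e,\theta_e$, and "poly" denotes a polynomial in its length. Writing $a,b,c$ in the same form turns (2.2) into
$$\min_{w\in\mathbb R^N}\|q-Aw\|^2+\min_{\varphi\in\mathbb R^N,\ \sigma\in\mathbb Z^m}\|\theta-\sigma-A\varphi\|^2. \tag{2.3}$$
The first term is ordinary least squares. If the observations come from a real rank one tensor, with real noise that preserves signs, then the second term is zero. Its minimizer is then found by elimination over $GF(2)$ as in [19]. So the real problem takes polynomial time at any such noise level.

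For complex observations consider the lattice of integer relations
$$\Lambda=\{u\in\mathbb Z^m: A^\top u=0\}.$$
For a sublattice $\Gamma\subset\Lambda$, let $\Gamma^*$ be its dual lattice in $\mathrm{span}\,\Gamma$, and put
$$C(\Gamma)=\{\xi\in\mathrm{span}\,\Gamma:\ \langle u,\xi-\theta\rangle\in\mathbb Z\ \text{ for all }u\in\Gamma\}.$$
This set is a translate of $\Gamma^*$.

Every homomorphism $\Lambda\to\mathbb Z$ extends to $\mathbb Z^m$, and $\Lambda^\perp$ is the range of $A$. Hence the residuals $\theta-\sigma-A\varphi$ form the orthogonal sum $C(\Lambda)+\mathrm{range}\,A$. From a given residual, $\sigma$ and $\varphi$ can be recovered by integer linear algebra. This gives the following standard reformulation.

**Proposition 2.1.** *Problem (2.2) reduces in polynomial time to finding a shortest vector of $C(\Lambda)$. The squared norm of that vector is the second term of (2.3).*

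## 3 Rank one approximation over complex numbers

In this section we construct the algorithm. Suppose that the optimal value of (2.2) is at most
$$R^2:=N4^{-\beta},\qquad\text{where }\beta\ge6\log_2\log_2N \tag{3.1}$$
is a given integer. We may assume that $N$ is large and, decreasing $\beta$ if necessary, that $\beta\le N$. Set
$$r=\lceil4N/\beta\rceil\le N,\qquad t=10(\lceil\log_2N\rceil+2),\qquad s=t^{-2}2^{-\lceil\beta/2\rceil}.$$
Write $\rho(y)=\exp(-\pi\|y\|^2/s^2)$, and $\rho(Y)=\sum_{y\in Y}\rho(y)$ for a set $Y$. We use the following known facts about a lattice $K$ of rank $n\le N$. In the algorithmic statements $K$ is given by a rational basis.

- **(L1)** If every sublattice of $K$ has determinant at least one, then $\sum_{y\in K\setminus\{0\}}\exp(-\pi t^2\|y\|^2)\le1/2$ [18].
- **(L2)** The distribution on $K$ with probabilities $\rho(y)/\rho(K)$ can be sampled within total variation distance $N^{-10}$ in time $2^{O(n)}\mathrm{poly}$ [1]. By the tail bound of [2], we may require all samples to have norm at most $N$.
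- **(L3)** A shortest nonzero vector of $K$, and a point of $K$ closest to a given target, can be found in time $2^{O(n)}\mathrm{poly}$ [15]. The points of $K$ in a ball can be listed in that time multiplied by one plus their number [7].

We also need an inequality for fibers. For $\Gamma'\subset\Gamma\subset\Lambda$, orthogonal projection maps $C(\Gamma)$ into $C(\Gamma')$. Each nonempty fiber is a translate of $K=\Gamma^*\cap\Gamma'^\perp$, a lattice of rank $\mathrm{rank}\,\Gamma-\mathrm{rank}\,\Gamma'$. Fibers can be computed in polynomial time. Poisson summation gives $\rho(K+v)\le\rho(K)$ for every $v$, and so by orthogonality
$$\rho(\text{fiber over }\xi)\le\rho(\xi)\,\rho(\Gamma^*\cap\Gamma'^\perp). \tag{3.2}$$
Taking $\theta=0$ gives the same inequality for the projection of $\Gamma^*$ into $\Gamma'^*$.

**Step 1: relations among $N+r$ observations.** Fix a set $B\subset\Omega$ indexing $N$ independent rows of $A$. For $S\subset\Omega\setminus B$ with $|S|=r$, let $T=B\cup S$, and let $\Lambda_T$ consist of the vectors of $\Lambda$ supported on $T$. This lattice has rank $r$.

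Since $\Lambda_T$ is primitive in $\mathbb Z^T$, it has the same determinant as its orthogonal lattice in $\mathbb Z^T$. The latter contains $A_T\mathbb Z^N$ with finite index. Each row of $A$ has at most three ones, so the arithmetic-geometric mean inequality gives
$$\det\Lambda_T\le\det(A_T^\top A_T)^{1/2}\le\Big(\frac{3(N+r)}N\Big)^{N/2}\le6^{N/2}. \tag{3.3}$$

Let $\Gamma^\circ$ be a nonzero sublattice of $\Lambda_T$ minimizing $\tau=(\det\Gamma^\circ)^{1/\mathrm{rank}\,\Gamma^\circ}$. It is used only in the analysis. By (3.3),
$$\tau\le6^{N/(2r)}\le2^{\beta/2}.$$
A primitive sublattice $K$ of rank $h$ in $(\Gamma^\circ)^*$ satisfies
$$\det K=\frac{\det(\Gamma^\circ\cap K^\perp)}{\det\Gamma^\circ}\ge\tau^{-h}.$$
So (L1) applies to $\tau(\Gamma^\circ)^*$. Since $1/s\ge t^2\tau$, raising its terms to the power $t^2$ gives
$$\rho\big((\Gamma^\circ)^*\setminus\{0\}\big)\le2^{-t^2}\le N^{-10}. \tag{3.4}$$

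**Step 2: descent.** Following the idea of [6], we compute a nonzero sublattice $\Gamma\subset\Lambda_T$ with
$$\rho(\Gamma^*)\le1+1/m. \tag{3.5}$$
Start with $\Gamma=\Lambda_T$. In each round draw $mN$ independent samples from $\Gamma^*$ by (L2). If all are zero, output $\Gamma$. Otherwise take a nonzero sample $y$ and replace $\Gamma$ by $\Gamma\cap y^\perp$, which lowers the rank by one. Since $\det(\Gamma\cap y^\perp)\le\|y\|\det\Gamma$, all these integer lattices have bases of polynomial size.

Suppose that $\Gamma\supset\Gamma^\circ$ at the start of a round. By (3.2) and (3.4), an exact sample fails to be orthogonal to $\Gamma^\circ$ with probability at most $N^{-10}$. If (3.5) is false, then $mN$ exact samples are all zero with probability at most $(1+1/m)^{-mN}\le2^{-N}$.

Thus, except with probability $2mN\cdot N^{-10}+2^{-N}$, the round preserves $\Gamma\supset\Gamma^\circ$ and stops only if (3.5) holds. In the absence of such failures there are at most $r$ rounds.

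**Step 3: exhausting the relations.** Put $\Lambda_0=\{0\}$. Suppose that $\Lambda_{j-1}$ has been constructed and that $\mathrm{rank}\,\Lambda-\mathrm{rank}\,\Lambda_{j-1}\ge r$. Restriction of coordinates identifies $\mathrm{span}\,\Lambda$ with $\mathbb R^{\Omega\setminus B}$, and $\mathrm{span}\,\Lambda_T$ with $\mathbb R^S$. We can therefore choose $S$ so that
$$\mathrm{span}\,\Lambda_T\cap\mathrm{span}\,\Lambda_{j-1}=\{0\}.$$
Step 2 gives $\Gamma_j\subset\Lambda_T$, and we set $\Lambda_j=\Lambda_{j-1}+\Gamma_j$.

After $J\le m$ stages we have $\mathrm{rank}\,\Lambda-\mathrm{rank}\,\Lambda_J<r$. There are at most $mN\le N^4$ rounds altogether, so the total failure probability is $O(N^{-2})$.

Projection onto $\mathrm{span}\,\Gamma_j$ maps $\Lambda_j^*\cap\Lambda_{j-1}^\perp$ injectively into $\Gamma_j^*$ and does not increase norms. Hence $\rho(\Lambda_j^*\cap\Lambda_{j-1}^\perp)\le1+1/m$. By (3.2) and induction,
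$$\rho(C(\Lambda_j))\le(1+1/m)^j\le3.$$
It follows that for $j\le J$ the number of points of $C(\Lambda_j)$ of norm at most $R$ is at most
$$3\exp(\pi R^2/s^2)\le3\exp(4\pi Nt^42^{-\beta})=2^{O(N/\beta)}. \tag{3.6}$$
The last step uses $t^4=O(2^{2\beta/3})$, which follows from (3.1).

**Step 4: enumeration.** For $j=0,\dots,J$ list the points of $C(\Lambda_j)$ of norm at most $R$. Projection does not increase norms, so each list is obtained by applying (L3) to the fibers over the preceding list. These fibers have rank at most $r$.

Finally, for each point of the last list, find a shortest vector in its fiber in $C(\Lambda)$, if that fiber is nonempty. Output the best of these vectors. A shortest vector of $C(\Lambda)$ has norm at most $R$, so its projection is in the last list and the output is optimal.

By (3.6) the total time is $2^{O(N/\beta)}\mathrm{poly}$. If a $\delta$-fit exists with $\delta\le N^{-1-\varepsilon}$, then $m\delta^2\le N(N\delta)^2$. So (3.1) holds with $\beta=\lfloor\log_2(1/(N\delta))\rfloor$, and
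$$\log\frac1{N\delta}\ge\frac{\varepsilon}{1+\varepsilon}\log\frac1\delta .$$
We have proved the upper bound.

**Proposition 3.1.** *Suppose that the optimal value of (2.2) is at most $N4^{-\beta}$ for a given integer $\beta\ge6\log_2\log_2N$. Then a randomized algorithm finds a global minimizer, with probability $1-o(1)$, in time $2^{O(N/\beta)}\mathrm{poly}$.*

*In particular, fix $\varepsilon>0$. If a $\delta$-fit exists for a given $\delta\le N^{-1-\varepsilon}$, then (2.2) can be solved in time $2^{O(N/\log(1/\delta))}\mathrm{poly}$. This is polynomial when $\log(1/\delta)=\Omega(N/\log N)$.*

Randomness is not needed when $\beta>2\log_2N+2$. In that case take $\Gamma_j=\mathbb Zu_j$, where $u_j$ is a shortest nonzero vector of $\Lambda_T$. Minkowski's theorem and (3.3) give $R\|u_j\|\le N2^{-\beta/2}<1/2$, so each list has at most one point.

## 4 Counterexamples and the matching lower bound

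In this section we show that the exponent $N/\beta$ cannot be improved. We assume the randomized exponential time hypothesis.

**(ETH)** For some $\kappa>0$, no bounded error randomized algorithm decides 3-SAT with $n$ variables in time $O(2^{\kappa n})$.

From now on the normalized row and column have label $0$, so that $x_0=y_0=0$. All observed values have modulus one, and $x_i,y_j,z_k$ denote phases modulo 1. We encode an equation
$$x_i+y_j-x_{i'}-y_{j'}=\gamma \pmod 1 \tag{4.1}$$
by a new slice $k$ with two observations, $Q_{ijk}=e^{2\pi\mathfrak i\gamma}$ and $Q_{i'j'k}=1$.

Let $p\in[-1/2,1/2]$ be the residual of (4.1), that is, its left side minus its right side. The slice contributes at least $p^2/2$ to (2.2). If $|p|<1/2$, this value is attained at a unique $z_k$, and both entries then have error $|p|/2$. In every $\delta$-fit, $|p|\le2\delta$.

### 4.1 Example

A *chain* with end value $\gamma$ has unknowns $x_t,y_t$, $t=1,\dots,L$, and equations
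$$x_t-y_t=0,\qquad x_t+y_t-x_{t-1}=0\quad(t=1,\dots,L),\qquad x_L=\gamma. \tag{4.2}$$
Take $\gamma=0$, so that all observed values equal 1. Solving downwards from $t=L$ shows that the all-ones tensor is the only complex completion.

However, $x_t=y_t=2^{-t}$ satisfies all equations except the last, whose residual is $2^{-L}$. This gives a $2^{-L-1}$-fit with a missing entry equal to $-1$, although $N=4L+1$. So global uniqueness over $\mathbb C$ can be destroyed by exponentially small noise.

### 4.2 The reduction

We use this ambiguity to store Boolean variables. Consider a system of $\ell$ constraints
$$s_v+s_{v'}+s_{v''}=1 \tag{4.3}$$
in $\nu$ variables $s_v\in\{0,1\}$, with repetitions allowed, and put $M=\nu+\ell$. Under (ETH), deciding such systems takes time $2^{\Omega(M)}$, even if they have at most one solution.

Indeed, this holds for 3-CNF formulas with at most one solution and linearly many clauses, by the isolation lemma [4] followed by the sparsification lemma [10]. Such a formula translates into (4.3), with linear size and uniquely determined auxiliary variables, as follows. The constraint $o+o+\iota=1$ forces $o=0$. Then $s+\bar s+o=1$ defines negation, and $s+o+o=1$ forces $s=1$. The conjunction of $s$ and $s'$ is the variable $g_{11}$ in
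$$g_{11}+g_{10}+\bar s=1,\qquad g_{11}+g_{01}+\bar s'=1,\qquad s+g_{01}+g_{00}=1.$$

**Variables.** Let $\beta\ge7$, $\delta=2^{-\beta}$ and $L=\beta-2$. Give each variable $v$ its own chain, with end value $2^{-L-1}$. Denote the three kinds of residuals in (4.2) by $p_t$, $p'_t$ and $f$. Since $2x_t-x_{t-1}\equiv p_t+p'_t$ and $x_0=0$, the number
$$s:=\tfrac12+2^Lf-\sum_{t=1}^L2^{t-1}(p_t+p'_t) \tag{4.4}$$
is an integer, and
$$x_t\equiv2^{-t}\Big(s+\sum_{j\le t}2^{j-1}(p_j+p'_j)\Big),\qquad y_t\equiv x_t-p_t. \tag{4.5}$$
Conversely, (4.5) realizes any residuals for which (4.4) is an integer.

Put $H=4^L+2\sum_{t=1}^L4^{t-1}$. By the Cauchy–Schwarz inequality,
$$f^2+\sum_t(p_t^2+p_t'^2)\ge\frac{(s-1/2)^2}H\ge\frac1{4H}. \tag{4.6}$$
Equality throughout holds in exactly two states:
$$s\in\{0,1\},\qquad f=\frac{2^L(s-1/2)}H,\qquad p_t=p'_t=-\frac{2^{t-1}(s-1/2)}H .$$
In these states all residuals are at most $2^{-L-1}=2\delta$ in absolute value, and (4.5) gives
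$$y_2=\frac s4-\frac{s-1/2}{2H}. \tag{4.7}$$

**Constraints.** For each constraint (4.3) introduce two new row unknowns $x',x''$ and the equations
$$y_2^{v}-x'=0,\qquad x'+y_2^{v'}-x''=0,\qquad x''+y_2^{v''}=\frac14+\frac1{4H}, \tag{4.8}$$
where superscripts indicate the chain. So far there are $\nu(4L+1)+5\ell<4\beta M$ unknowns. Add slices with the single observation $Q_{00k}=1$ until $N=4\beta M$. Every slice has at most two observations, so $m\le2N$.

**The pattern.** In any abelian group the homogeneous equations successively force $x_L,y_L,x_{L-1},\dots$, then $x',x''$, and then all $z_k$ to vanish. So exact completions are globally unique over $\mathbb C$.

Now let $w=(x,y,z)$ be real with $\|Aw\|_\infty\le1$. Then $|2x_t-x_{t-1}|\le4$, and hence $|x_t|\le4$ and $|y_t|\le6$. Bounding $x',x''$ and $z_k$ in turn gives, for all real $w$,
$$\|w\|_\infty\le23\,\|Aw\|_\infty. \tag{4.9}$$

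**Every $\delta$-fit encodes a solution.** All its residuals are at most $2^{-L-1}$ in absolute value. So in each chain (4.4) gives
$$|s-\tfrac12|\le2^{-L-1}(3\cdot2^L-2)<\tfrac32,$$
and thus $s\in\{0,1\}$. By (4.5), $x_t$ and $y_t$ are within $6\delta$ of $s2^{-t}$ modulo 1.

Adding the equations (4.8), we see that $(s_v+s_{v'}+s_{v''}-1)/4$ is within $24\delta+1/(4H)\le25\delta<1/4$ of an integer. Therefore (4.3) holds.

If two $\delta$-fits encode the same solution, their chain phases differ by $O(\delta)$, and hence so do their phases $x',x'',z_k$. Their logarithmic moduli are $O(\delta)$ by (4.9). So they are within $O(\delta)$ of each other at every entry.

**The minimizer.** Suppose that (4.3) has exactly one solution. By (4.6), the optimal value of (2.2) is at least $\nu/(8H)$. Put every chain in the equality state prescribed by the solution. By (4.7) the equations (4.8) can then be satisfied exactly. This gives a $\delta$-fit $X^*$, with entries of modulus one, which attains the lower bound.

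Any minimizer must have unit moduli, equality in (4.6), zero residuals in (4.8) and optimal $z_k$. It is therefore a $\delta$-fit, encodes the same solution, and equals $X^*$.

Consider the missing entry of $X^*$ in row $0$, the column of $y_2^v$, and one of the added slices. Its phase is (4.7). The two possible values of this entry are more than 1 apart, so an approximation within $1/2$ reveals $s_v$.

**The size.** Let $\beta(N)=o(N/\log N)$ be a nondecreasing integer function. Given $M$, take the least $N$ with $N\ge4M\beta(N)$. By minimality and monotonicity, $N=4M\beta(N)$. Thus $N/\beta=4M$ and $\log N=o(M)$.

Given an algorithm with running time $2^{\kappa N/\beta}\mathrm{poly}$, run it for that long, read off the assignment and check it. This decides (4.3) in time $2^{4\kappa M+o(M)}$, which contradicts (ETH) for small $\kappa$. We arrive at the lower bound.

**Proposition 4.1.** *Assume (ETH). There are constants $\kappa,C>0$ with the following property. Let $\beta=\beta(N)$ be a nondecreasing integer function, computable in time polynomial in $N$, with $7\le\beta=o(N/\log N)$, and put $\delta=2^{-\beta}$. Then no randomized algorithm with running time $2^{\kappa N/\beta}\mathrm{poly}$ approximates every entry of a minimizer of (2.2) within $1/2$. This holds even for inputs such that:*

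1. *$m\le2N$, exact completions on $\Omega$ are globally unique over $\mathbb C$, and (4.9) holds;*
2. *the minimizer $X^*$ is unique, is a $\delta$-fit, and has all entries of modulus one;*
3. *every $\delta$-fit $X$ satisfies $d(X_e,X_e^*)\le C\delta$ at all entries, observed or missing.*

By property 3, this difficulty does not come from the choice of objective. The observations and the noise bound already determine the tensor to accuracy $O(\delta)$.

## 5 Rank one approximation of coarse observations

Proposition 3.1 gives time $2^{O(N/\log N)}\mathrm{poly}$ at noise level $N^{-1-\varepsilon}$. We now show that this fails at noise level $N^{-1+\varepsilon}$, for fixed $\varepsilon\in(0,1)$.

Under (ETH) there is a constant $\Delta$ such that finding a maximum cut in graphs with $M$ vertices and degrees at most $\Delta$ takes time $2^{\Omega(M)}$. This follows from sparsification [10] and the standard linear size reductions (see [17]).

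**Weights.** Replace each index $i$, in each mode, by $\mu_i$ copies. Observe every combination of copies of an observed entry, with the original value. This preserves condition (A). The new objective is the average, over all choices of one copy of each index, of
$$\sum_{(i,j,k)\in\Omega}\mu_i\mu_j\mu_k\,d(Q_{ijk},X_{ijk})^2. \tag{5.1}$$
Making all copies equal realizes any value of (5.1). Hence a minimizer of the new problem restricts to a minimizer of (5.1), and it is enough to analyze the latter.

**Construction.** Given a graph as above, put
$$L=\lceil(1-\varepsilon/2)\log_2M\rceil,\qquad n=\lceil M/L\rceil,\qquad W=100\Delta^2M.$$
Take one chain (4.2) with end value $2^{-L-1}$, and replace its equation $x_1+y_1-x_0=0$ by $x_1+y_1-x_g=0$, where $g$ is a new row. Add a slice $0$, and add a row, a column and a slice for each vertex $v$. Observe the value 1 at

- the entry $(0,0,0)$;
- the entries $(0,v,v)$, $(v,0,v)$ and $(v,v,0)$, for every vertex $v$;
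- the entry $(g,u,v)$, for every edge $uv$ with an arbitrary orientation.

The three indexes $0$ have multiplicity $W$. The row $g$ and the vertex indexes have multiplicity 1. All other indexes have multiplicity $n$.

The resulting pattern satisfies (A) and has $N=\Theta(M)$. Every observed phase is $0$ or $2^{-L-1}$. So for large $M$ the all-ones tensor is an $N^{-1+\varepsilon}$-fit.

**Analysis.** Solving the chain exactly, and setting $z_0$ and all vertex phases to zero, costs $1/4$ per edge. Hence a minimizer of (5.1) costs $O(M)$. Its chain residuals are therefore $O(\sqrt{M/n^3})$, except for the one involving $x_g$, which is $O(\sqrt M/n)$. The phase $x_g$ is congruent to the right side of (4.4), so its distance $\eta$ from $1/2$ satisfies
$$\eta=O\big(2^L\sqrt{M/n^3}+\sqrt M/n\big)=o(1).$$

Let $\zeta$ be the residual at $(0,0,0)$, and let $r_{v1},r_{v2},r_{v3}$ be the residuals at the three entries of $v$, in the order listed. Then
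$$2y_v\equiv r_{v1}-r_{v2}+r_{v3}-\zeta,\qquad z_v\equiv r_{v1}-y_v.$$
Let $h_v\in\{0,1/2\}$ be nearest to $y_v$ modulo 1. Both $y_v$ and $z_v$ are within $2(|r_{v1}|+|r_{v2}|+|r_{v3}|+|\zeta|)$ of $h_v$.

Replace $x_v,y_v,z_v$ by $h_v$ for all $v$, and replace $z_0$ by $0$. Then $\zeta$ and all $r_{vj}$ vanish, and the chain is unaffected. Squared distance to $\mathbb Z$ is 1-Lipschitz, so the objective increases by at most
$$\sum_{v,j}\big(2\Delta|r_{vj}|-Wr_{vj}^2\big)+2\Delta M|\zeta|-W^3\zeta^2\le\frac{3M\Delta^2}W+\frac{\Delta^2M^2}{W^3}\le\frac1{25}.$$

After this replacement an edge cut by $h$ costs $\eta^2$, and an uncut edge costs $(1/2-\eta)^2$. If $h$ were not a maximum cut, replacing it by one would save at least $1/4-\eta>1/25$, contradicting optimality. So every minimizer reveals a maximum cut, which proves the last result.

**Proposition 5.1.** *Assume (ETH) and fix $\varepsilon\in(0,1)$. Solving (2.2) requires time $2^{\Omega(N)}$, even on inputs which have an $N^{-1+\varepsilon}$-fit.*

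## 6 Concluding remarks

The need for high precision arises only when the field is complex and the order is at least three. The real case was discussed in Section 2. For complex matrices, with $N=n_1+n_2-1$, the lattice $\Lambda$ is generated by the signed fundamental cycles $u$ of the observation graph. If a $\delta$-fit exists with $\delta\le N^{-2}$ and $N\ge3$, then the optimal residual $\xi$ satisfies
$$|\langle u,\xi\rangle|\le\sqrt{(N+1)m}\,\delta<1/2.$$
These inner products are then found by reducing $\langle u,\theta\rangle$ modulo 1, and they determine $\xi$. Thus $O(\log N)$ correct bits give polynomial time for complex matrices, whereas under (ETH) three way complex tensors need order $N/\log N$.

For sparse patterns, with $m=O(N)$, Propositions 3.1 and 4.1 match as soon as $\beta$ is a large multiple of $\log\log N$. We have not determined the complexity below that precision, nor the exact exponent for dense patterns with noise at or above $N^{-1-o(1)}$. The lower bounds concern worst case patterns and noise, and the corresponding question for random observations is left open.
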